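\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{Exact Worst-Case Stopping Times for\\ Network Coded Gossip with Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long network coded gossip takes to deliver $k$ correlated messages to a node with side information, when the network is described only by its flooding time $T$ and throughput $\alpha$. For oblivious networks and long memoryless messages whose conditional entropy fills $h$ packets, Haeupler, Cohen, Avin and M\'edard bounded this time by $T+\frac1\alpha(h+\log k+\log\eps^{-1})$, where $\eps$ is the error probability.

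With an arbitrarily small increase in $\eps$, we replace $h+\log k$ by the logarithm of a fractional covering number of the data. The new term is at most $\max\{h,\log k\}+1$ and can stay bounded as $k$ grows. For long packets, a generic ratio of message length to packet length, and $T\ge4$, the resulting time is exact up to rounding for every joint distribution: no protocol is faster on a worst-case network with a separate packet on each link. The upper bound also holds against adaptive adversaries who read the data and the current packets before choosing the links, provided that the field is enlarged and packets are long compared with their headers. A version of it holds for arbitrary finite sources with no block structure.
\end{abstract}

\section{Introduction}

This paper is about the time that gossip needs to deliver correlated data. A typical instance is a field of $k$ sensors that exchange packets over changing links, together with a collector that already holds yesterday's readings. What the collector lacks may fit into a few packets, although it is scattered over all of the sensors.

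Haeupler, Cohen, Avin and M\'edard~\cite{HCAM} reduced this problem to the spreading of one rumor. They describe a network by a time $T$ and a throughput $\alpha$, meaning that flooding with fault probability $1/q$ is unfinished after $t$ rounds with probability at most $q^{-\alpha(t-T)}$. Suppose that the network is oblivious, the messages are long and memoryless, and their entropy given the receiver's side information fills $h$ packets. Up to a small slack, their main theorem says that
\begin{equation}\label{eq:old}
T+\tfrac1\alpha\left(h+\log k+\log\eps^{-1}\right)
\end{equation}
rounds suffice for error probability $\eps$. The term $h$ pays for the volume of the data, and $\log k$ pays for the slowest source. We show that these two costs need not be added, and we identify the term that takes their place. We also treat networks that are not oblivious and data that is not memoryless.

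\subsection{Related Work}

{\em Distributed Source Coding:}\ Slepian and Wolf~\cite{SW} found the rates at which correlated sources can be compressed separately, and Cover~\cite{Cover} gave the proof by random binning. Ho et al.~\cite{Ho} carried the result to networks by random linear coding. Bakshi and Effros~\cite{BE} treated side information, and Han~\cite{Han} gave a necessary and sufficient cut condition for any number of sources and sinks. These works concern fixed networks. Non-asymptotic binning bounds appear in \cite{MK,CEK}. Codes that work for every transfer matrix of large enough rank come from the rank-metric approach of \cite{SKK}, which \cite{Dik} extends to several independent sources.

\vspace{0.1cm}
{\em (Network Coded) Gossip:}\ Algebraic gossip is due to Deb, M\'edard and Choute~\cite{DMC}. Haeupler's projection analysis~\cite{Haeupler} bounds its stopping time for independent messages, even if an adversary chooses each topology after seeing the past. Haeupler, Kim and M\'edard~\cite{HKM} showed that over a large field the protocol attains the min-cut of any non-adaptive schedule. Haeupler and Karger~\cite{HK} used still larger fields to obtain order-optimal times in the always connected networks of~\cite{KLO}, against an adversary who even knows future coins. For static undirected networks under central control, Emdin, Guerraoui and Paramonov~\cite{EGP} recently characterized the broadcast time by temporal cuts. Correlated data was brought into gossip by \cite{HCAM}; see also the journal version~\cite{CHAM}. We compare with the arXiv text of~\cite{HCAM}, and we know of no bound better than \eqref{eq:old} under its hypothesis.

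From \cite{Haeupler} we take the notion of knowing a vector. From \cite{HCAM} we take the framework, the use of a few test vectors to certify a rank, and the idea of measuring the capacity from each source separately. Enlarging the field to defeat a stronger adversary is the idea of~\cite{HK}.

\subsection{Our Contributions}

After setting up the model in Sections~\ref{sec:model} and~\ref{sec:networks}, we attach to the data a covering linear program with value $\Lambda$. For long memoryless messages we prove that
\begin{equation}\label{eq:new}
T+\tfrac1\alpha\left(\log_q\Lambda+\log_q\eps^{-1}\right)
\end{equation}
rounds give an error probability that exceeds $\eps$ by at most an arbitrarily small amount. The term $\log_q\Lambda$ is within $1$ of $\max\{h,\log_q\kappa\}$, where $\kappa\le k$ is a fractional count of the sources that the receiver must hear from. If $\kappa=k$, this saves about $\min\{h,\log_qk\}/\alpha$ rounds over \eqref{eq:old} read in base $q$, which is up to half of the term in question. For redundant data $\kappa$ can be below $2$, and then the dependence on $k$ disappears.

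Section~\ref{sec:direct} proves the upper bound for oblivious networks, over the same field as in~\cite{HCAM}. It also proves a converse for every joint distribution and all protocols, in networks with a separate packet on each link and $T\ge4$. For long packets and all but a discrete set of ratios of message length to packet length, the two bounds meet at \eqref{eq:new}.

Section~\ref{sec:adaptive} proves the same upper bound when the links are chosen by an adversary who has seen the data, the code and the packets about to be sent. The flooding hypothesis is needed only for faults that this adversary does not see. The packets must be long compared with a header whose length is polynomial in $k$ and $h$ and logarithmic in the network size and the deadline. That section also gives a bound for arbitrary finite sources, and one without any dependence on $k$ for reversible networks.

Our decoder uses exhaustive search, and our headers can be longer than those of~\cite{HCAM}. The networks in the converse depend on the deadline and are not i.i.d., so narrower classes of networks may admit better bounds.

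\section{Network and Information Model}\label{sec:model}

This section describes the communication, the data and the coding scheme. Logarithms without a subscript are binary. We write $[k]=\{1,\dots,k\}$, $\overline S=[k]\setminus S$ and $z(S)=\sum_{i\in S}z_i$.

\subsubsection{Network and Communication Model}

A set $V$ of $n$ nodes with unlimited storage operates in synchronous rounds. A \emph{transmission} is one packet prepared by one node in one round. In the \emph{per-link} convention a node prepares a separate packet for each other node. In the \emph{broadcast} convention it prepares one packet for all of them. In round $t$ the network selects a set $E_t$ of active directed edges, and for each $(u,w)\in E_t$ node $w$ receives the packet that $u$ prepared for it. We call $(E_1,E_2,\dots)$ the \emph{schedule}. There are at most $n^2t$ transmissions in the first $t$ rounds. A statement that names no convention holds for both.

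\subsubsection{Source and Side Information}

The \emph{data} consists of messages $x=(x_1,\dots,x_k)$ and side information $(y_u)_{u\in V}$, drawn from a joint distribution $P$ on a finite set. Message $x_i$ starts at a fixed nonempty set $V_i$ of nodes. We fix a terminal $v$, which knows $P$ and $y_v$ and wants $x$. For $S\subseteq[k]$ let
\[
\imath(S)=\log\frac1{P(x_S\mid x_{\overline S},y_v)}.
\]
The data is \emph{memoryless} if it consists of $l$ independent samples of variables $X_1,\dots,X_k,(Y_u)_{u\in V}$. In that case we put $H_v(S)=H(X_S\mid X_{\overline S},Y_v)$ and assume $H_v([k])>0$.

Throughout, $\eta\in(0,1)$ is a tolerance and $g=\log(2k/\eta)$. This choice gives
\begin{equation}\label{eq:g}
\sum_{S\ne\emptyset}2^{-g|S|}=\left(1+\frac\eta{2k}\right)^k-1\le\eta .
\end{equation}

\begin{definition}
A \emph{demand} is a function $d$ from the subsets of $[k]$ to the nonnegative integers, not identically zero, with $d(\emptyset)=0$. Its \emph{height} is $\max_Sd(S)$. It is \emph{$\sigma$-sufficient} for a given value of the data if $\sigma d(S)\ge\imath(S)+g|S|$ for every $S$ with $\imath(S)>0$.
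\end{definition}

Thus $d(S)$ counts the packets, of $\sigma$ useful bits each, that $v$ needs from the sources in $S$. For memoryless data and $\rho>0$ we use the demand
\[
d_\rho(S)=\Ceil{\rho H_v(S)},
\]
whose height is $\Ceil{\rho H_v([k])}$.

\begin{lemma}\label{lem:demand}
(a) Let the data be memoryless and $\delta\in(0,1]$. There is an $l_0$, depending only on $\delta$, $\eta$ and the law of $(X_1,\dots,X_k,Y_v)$, with the following property. For $l\ge l_0$, $s>0$ and $\rho=(1+\delta)l/s$, the demand $d_\rho$ is $(1-\delta/4)s$-sufficient with probability at least $1-\eta$.

(b) For arbitrary data and $\sigma>0$ let
\[
c_i=\frac1\sigma\left(\log\frac1{P(x_i\mid x_1,\dots,x_{i-1},y_v)}+2g\right).
\]
Then $c([k])=(\imath([k])+2kg)/\sigma$, and the demand $S\mapsto\Ceil{c(S)}$ is $\sigma$-sufficient with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
(a) If $H_v(S)=0$, then $\imath(S)=0$ almost surely. For each other $S$, the law of large numbers gives $\imath(S)+g|S|\le(1+\delta/2)lH_v(S)$ with probability tending to $1$. It remains to note that $(1-\delta/4)(1+\delta)\ge1+\delta/2$.

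(b) The first claim is the chain rule. For the second, let $\Pi_S=\prod_{i\in S}P(x_i\mid x_1,\dots,x_{i-1},y_v)$, with conditional distributions chosen arbitrarily on null conditions. For fixed $(x_{\overline S},y_v)$ the sum of $\Pi_S$ over $x_S$ is $1$, as one sees by summing out the variables in decreasing order of index. Hence $\E[\Pi_S2^{\imath(S)}]\le1$. By Markov's inequality and \eqref{eq:g}, with probability at least $1-\eta$ every nonempty $S$ has
\[
\imath(S)\le\log\Pi_S^{-1}+g|S|=\sigma c(S)-g|S|.\qedhere
\]
\end{proof}

\subsubsection{The Encoding and Decoding Schemes}

As in \cite{HCAM}, we use random binning followed by random linear network coding. The parameters are a field size $Q$, a number $L$ of blocks per message, and a payload length of $s$ bits. Let $m=\lfloor s/\log Q\rfloor$. For each $i$, every possible value of $x_i$ is assigned an independent uniform matrix $B_i(x_i)\in\F_Q^{L\times m}$. These maps are independent of the data and are shared by the sources and the terminal. Stacking the $k$ matrices gives $B(x)\in\F_Q^{kL\times m}$.

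A packet is a pair $(a,aB(x))$. Its header $a\in\F_Q^{kL}$ has one group of $L$ coordinates for each message and occupies
\[
b=kL\log Q
\]
bits in addition to the payload. A node in $V_i$ starts with the $L$ packets whose headers are the unit vectors of group $i$. Every transmission is a linear combination of the packets stored by its sender at the start of the round. The coefficients are uniform and independent, and are read from a random tape that belongs to that transmission.

Let $A$ be the matrix whose rows are the headers stored at $v$. Let $A_S$ consist of its columns in the groups of $S$, and put $r(S)=\rank A_S$. Node $v$ outputs an $x'$ that maximizes $P(x'\mid y_v)$ subject to $AB(x')=AB(x)$.

\begin{definition}[after \cite{Haeupler}]
A node \emph{knows} $\mu\in\F_Q^{kL}$ if it stores a header $a$ with $\langle a,\mu\rangle\ne0$. A transmission \emph{misses} $\mu$ if its sender knows $\mu$ but its header is orthogonal to $\mu$.
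\end{definition}

Two facts from \cite{Haeupler} follow directly from this definition.
\begin{itemize}
\item[(K1)] Given the headers stored by a sender who knows $\mu$, a transmission misses $\mu$ with probability $1/Q$, since its inner product with $\mu$ is uniform.
\item[(K2)] If a sender knows $\mu$ and its transmission does not miss $\mu$, then every recipient knows $\mu$ afterwards.
\end{itemize}

The next lemma reduces decoding to ranks. Part (a) is the usual binning argument~\cite{Cover,MK}. Part (b) gives up two header lengths per packet to cover all matrices at once, in the spirit of~\cite{SKK}. We say that a matrix $A$ \emph{meets} $d$ if $\rank A_S\ge d(S)$ for all $S$.

\begin{lemma}\label{lem:binning}
Fix a value of the data of positive probability.

(a) If a fixed matrix $A$ meets an $(m\log Q)$-sufficient demand, then decoding from $A$ is correct with probability at least $1-\eta$ over $B$.

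(b) Let $s>2b$. With probability at least $1-\eta$ over $B$, decoding is correct for every matrix $A$ that meets some $(s-2b)$-sufficient demand.
\end{lemma}

\begin{proof}
Call $x'\ne x$ a \emph{rival of type $S$} if $P(x'\mid y_v)\ge P(x\mid y_v)$ and $S=\{i:x_i'\ne x_i\}$. Given $(x_{\overline S},y_v)$, the true $x_S$ and each such $x'_S$ have probability at least $2^{-\imath(S)}$. So there are at most $2^{\imath(S)}-1$ rivals of type $S$, and none if $\imath(S)=0$.

An error requires a rival with $A\Delta=0$, where $\Delta=B(x)-B(x')$. For a rival of type $S$, the matrix $\Delta$ is uniform on the rows in the groups of $S$ and zero elsewhere. For fixed $A$ we therefore have
\begin{equation}\label{eq:collision}
\Pr[A\Delta=0]=Q^{-m\rank A_S}.
\end{equation}
In (a) this is at most $2^{-\imath(S)-g|S|}$. Summing over the rivals and using \eqref{eq:g} proves (a).

For (b) let $j_S=\Ceil{(\imath(S)+g|S|)/(s-2b)}$. Suppose that $A$ meets a sufficient demand and $A\Delta=0$ for a rival of type $S$. Then some $j_S$ rows of $A$ form a matrix $A'$ with $\rank A'_S=j_S$ and $A'\Delta=0$. There are at most $2^{bj_S}$ possible matrices $A'$, and $m\log Q\ge s-b$. By \eqref{eq:collision}, such an $A'$ exists for a given rival with probability at most $2^{-(s-2b)j_S}\le2^{-\imath(S)-g|S|}$. We sum over the rivals as before.
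\end{proof}

\section{Oblivious and Adaptive Network Models}\label{sec:networks}

We now specify what the schedule may depend on and how its speed is measured.

\begin{definition}
A network model has private randomness that is independent of the data, the binning maps and the tapes. It is \emph{oblivious} if the schedule depends on this private randomness alone. It is \emph{adaptive} if $E_t$ may also depend on the data, the binning maps and the tapes of rounds $1,\dots,t$.
\end{definition}

An adaptive model thus reads the packets of round $t$ before it decides which of them to deliver. Every oblivious model is also adaptive. If we freeze the data, the maps and all tapes at particular values, an adaptive model becomes an oblivious one.

To define \emph{flooding from $u$} on a schedule, mark each transmission as faulty with probability $1/q$, independently of the schedule and of the other transmissions. At first only $u$ is informed. A node becomes informed when it receives a non-faulty transmission from a node that was informed at the start of the round. Let $R_u$ be the number of rounds until all nodes are informed.

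\begin{definition}\label{def:flood}
Fix a prime power $q$ and $\alpha>0$. An oblivious model \emph{floods in time $T$ with throughput $\alpha$} if, for all $u\in V$ and all integers $t\ge0$,
\[
\Pr[R_u>t]\le p_t:=q^{-\alpha(t-T)}.
\]
An adaptive model does so if every oblivious model obtained from it by freezing does so.
\end{definition}

For oblivious per-link models, Definition~4 of \cite{HCAM} implies ours with the same parameters, and ours implies it with $T+3$ in place of $T$. The difference comes from indexing and a strict inequality. That paper speaks of one packet per node, but its faults and capacities belong to edges, so the per-link convention is the matching one. Under broadcast, all recipients of a packet must share its fault. Otherwise the complete graph would have throughput $\Omega(n)$ while a source emits one packet per round.

Uniform gossip on a graph, random phone calls and edge-Markovian graphs are oblivious models; see \cite{HCAM}. For an adaptive example, let an adversary pick any connected graph in each round, as in~\cite{KLO}. On each frozen schedule with $q=2$, every round before completion informs a new node with probability at least $1/2$. Hence $\Pr[R_u>t]\le2^n(3/4)^t$, and the model floods in time $O(n)$ with constant throughput.

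For comparison, here is the result that we improve. It is not used in our proofs.

\begin{theorem}[Theorem 4 of \cite{HCAM}]\label{thm:old}
Let an oblivious model flood in time $T$ with throughput $\alpha$, and let $\delta,\eps>0$. Let the data be memoryless with $l$ large enough, and let $c(S)\ge H_v(S)$ for all $S$. With headers neglected, $v$ decodes with probability at least $1-\eps$ after
\[
T+\tfrac1\alpha\left(\Ceil{\tfrac ls\,c([k])+\delta}+\log k+\log\eps^{-1}+\delta\right)
\]
rounds.
\end{theorem}

The least possible value of $c([k])$ is $H_v([k])$, which gives \eqref{eq:old} up to the slack $\delta$. We shall write the slack as a factor $1+\delta$ on the entropy. The two forms are interchangeable when $l/s$ is of constant order.

\section{Direct Proofs for Exact Stopping Times}\label{sec:direct}

This section gives matching bounds for oblivious models. Both are expressed by the following linear program.

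\begin{definition}
The \emph{covering number} $\Lambda(d)$ of a demand $d$ is the minimum of $z([k])$ over all $z\in[0,\infty)^k$ with
\[
z(S)\ge q^{d(S)-1}\quad\text{whenever }d(S)\ge1 .
\]
The number $\kappa(d)$ is the same minimum with every right-hand side replaced by $1$.
\end{definition}

Clearly $1\le\kappa(d)\le k$. For memoryless data, $\kappa:=\kappa(d_\rho)$ does not depend on $\rho$. It is the fractional hitting number of the sets of messages that are not determined by the other messages and the side information.

\begin{theorem}\label{thm:oblivious}
Let an oblivious model flood in time $T$ with throughput $\alpha$. Run the scheme with $Q=q$, with $L=h+\Ceil{\log_q\eta^{-1}}$ for an integer $h\ge1$, and with $s$ a positive multiple of $\log q$. Condition on a value of the data, and let $d$ be an $s$-sufficient demand of height at most $h$. Then $v$ errs after $t$ rounds with probability at most $\Lambda(d)\,p_t+2\eta$.
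\end{theorem}

\begin{theorem}\label{thm:converse}
Fix a law of $(X_1,\dots,X_k,Y_v)$ with $H_v([k])>0$, a prime power $q$, reals $\rho,\alpha>0$, $T\ge4$ and $\theta\in(0,1)$, and an integer $t>T$. There is an oblivious per-link model that floods in time $T$ with throughput $\alpha$, with one holder for each message and side information only at $v$, for which the following holds. Let the data be memoryless, let $l\to\infty$, and let packets have $s$ bits in total, where $l/s\to\rho$. For every sequence of protocols, the error probability of $v$ after $t$ rounds has limit inferior at least
\[
\theta\min\{1,\Lambda(d_\rho)\,p_t\}.
\]
This holds even if the nodes share randomness and know the schedule in advance.
\end{theorem}

The idea is as follows. To prevent decoding, a network can confine some set $S$ of sources behind a bottleneck of $d(S)-1$ packets. Flooding from a source in $S$ is stopped by this bottleneck only with probability $q^{-(d(S)-1)}$. Each source has a budget of $p_t$ for such failures, so the worst network solves a packing problem. The covering number is the value of its dual.

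The next lemma makes one direction precise. It takes the place of the union bound over the sources in \cite[Lemma~5]{HCAM}, which requires every source to reach the full capacity $h$.

\begin{lemma}\label{lem:cover}
Let $d$ have height at most $h$. Let $r_1,\dots,r_k$ be arbitrarily dependent random variables in $\{0,1,\dots,\infty\}$ with $\E[q^{-r_i}\ind{r_i<h}]\le p$ for all $i$. Then, with probability at least $1-\Lambda(d)p$, every nonempty $S$ has $\max_{i\in S}r_i\ge d(S)$.
\end{lemma}

\begin{proof}
Let $z$ attain $\Lambda(d)$ and put $Z=\sum_iz_iq^{-r_i}\ind{r_i<h}$, so that $\E Z\le\Lambda(d)p$. If a set $S$ violates the conclusion, then $d(S)\ge1$ and $r_i\le d(S)-1<h$ for all $i\in S$. Hence $Z\ge z(S)q^{1-d(S)}\ge1$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Fix $i$, a node $u\in V_i$, and a nonzero vector $\mu$ supported on group $i$. Node $u$ knows $\mu$ from the start. Condition on the schedule, which is independent of the tapes, and go through the transmissions in order of time. If the sender knows $\mu$, declare the transmission faulty exactly when it misses $\mu$. Otherwise declare it faulty according to a new coin of bias $1/q$. By (K1), these faults are independent and have probability $1/q$. By (K2), every node informed by the resulting flooding from $u$ knows $\mu$. Averaging over the schedule, $v$ fails to know $\mu$ after $t$ rounds with probability at most $p_t$.

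Let $r_i=r(\{i\})$ after $t$ rounds. The vectors on group $i$ that $v$ does not know form the kernel of $A_{\{i\}}$, so $q^{L-r_i}-1$ of them are nonzero. Therefore
\[
\E\left[q^{L-r_i}-1\right]\le q^Lp_t .
\]
If $r_i<h$, then $q^{L-r_i}\ge1/\eta$ and so $q^{L-r_i}-1\ge(1-\eta)q^{L-r_i}$. It follows that
\[
\E\left[q^{-r_i}\ind{r_i<h}\right]\le p_t/(1-\eta).
\]

Let $\beta$ be the probability that $A$ does not meet $d$. Since $r(S)\ge\max_{i\in S}r_i$, Lemma~\ref{lem:cover} gives $(1-\eta)\beta\le\Lambda(d)p_t$, and hence $\beta\le\Lambda(d)p_t+\eta$. The matrix $A$ is a function of the schedule and the tapes, so it is independent of $B$. Lemma~\ref{lem:binning}(a), with $m\log Q=s$, bounds the remaining error by $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Write $d=d_\rho$, $\Lambda=\Lambda(d)$ and $p=p_t<1$. By linear programming duality there are weights $\omega_S\ge0$, indexed by the sets with $d(S)\ge1$, such that
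\[
\sum_{S\ni i}\omega_S\le1\ \text{ for all }i,\qquad\sum_S\omega_Sq^{d(S)-1}=\Lambda .
\]
Put $\pi_S=\theta\min\{p,1/\Lambda\}\,\omega_Sq^{d(S)-1}$. Then
\begin{equation}\label{eq:pi}
\sum_S\pi_S=\theta\min\{1,\Lambda p\},\quad\sum_{S\ni i}\pi_Sq^{1-d(S)}\le\theta p .
\end{equation}

\emph{The model.} The nodes form clusters $W_0,\dots,W_k$ of size $w$ each, so $n=(k+1)w$. The terminal lies in $W_0$, and one node of $W_i$ holds $x_i$. Choose $w\ge d([k])+2$ so large that $\xi=n(3/4)^{w-2}$ satisfies
\begin{equation}\label{eq:xi}
2\sqrt\xi\le(1-\theta)\,p\,q^{-\alpha}.
\end{equation}
The model draws a set $S$ with probability $\pi_S$, and takes $S=\emptyset$ with the remaining probability. Let $U=\bigcup_{i\in S}W_i$. During rounds $1,\dots,t$ the edges from $U$ to $V\setminus U$ are inactive, except that for $S\ne\emptyset$ some fixed $d(S)-1$ of them are active in round~$3$. All other edges are always active, and after round $t$ every edge is active.

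\emph{The model floods.} We use two estimates.
\begin{itemize}
\item[(F1)] Suppose that a set of at least $w$ nodes contains an informed node, and that all its internal edges are active for two rounds. Then the whole set becomes informed, except with probability at most $\xi$. Indeed, each other member is reached by $w-2$ disjoint two-step paths, and each path is free of faults with probability at least $1/4$.
\item[(F2)] If $w$ informed nodes have all their outgoing edges active for one round, then all nodes become informed, except with probability at most $n2^{-w}\le\xi$.
\end{itemize}
Let $u\in W_i$, where $0\le i\le k$. If $u\notin U$, apply (F1) to $V\setminus U$ and then (F2). This finishes flooding in three rounds, except with probability $2\xi$. If $u\in U$, then (F1) informs $U$ in two rounds. Round $3$ informs a node outside $U$, except with probability $q^{1-d(S)}$, and (F1) informs $V\setminus U$ in rounds $4$ and $5$. By \eqref{eq:pi} and \eqref{eq:xi},
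\[
\Pr[R_u>5]\le2\xi+\theta p\le p .
\]
This gives $\Pr[R_u>\tau]\le p_\tau$ for all integers $\tau$ with $T<\tau\le t$, since such $\tau$ are at least $5$. For $\tau\le T$ the inequality is trivial.

Now let $\tau=t+j$ with $j\ge1$. Whatever $S$ is, (F1) on $W_i$ and (F2) in round $t+1$ give $\Pr[R_u>t+1]\le2\xi$. Each further pair of rounds multiplies this bound by $\xi$, by (F1) on $V$. Thus
\[
\Pr[R_u>t+j]\le2\xi^{\Ceil{j/2}}\le(2\sqrt\xi)^j\le p\,q^{-\alpha j}=p_{t+j}.
\]

\emph{Decoding fails.} Condition on a nonempty $S$ and on all randomness of the protocol, both of which are independent of the data. The nodes outside $U$ start with $(x_{\overline S},y_v)$ and receive only $d(S)-1$ packets from $U$ in the first $t$ rounds. For each value of $(x_{\overline S},y_v)$, the output of $v$ is therefore correct for at most $2^{s(d(S)-1)}$ values of $x_S$. Since $d(S)-1<\rho H_v(S)$, there is a $\gamma>0$ with $s(d(S)-1)\le l(H_v(S)-2\gamma)$ for large $l$. The probability of success is then at most
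\[
\Pr\left[\imath(S)<l(H_v(S)-\gamma)\right]+2^{-\gamma l},
\]
which tends to $0$ by the law of large numbers. The theorem follows from the first identity in \eqref{eq:pi}.
\end{proof}

It remains to evaluate the covering number. The chain rule for entropy is what turns the sum in \eqref{eq:old} into a maximum.

\begin{lemma}\label{lem:value}
Let $d$ be a demand of height $h$. Suppose that some $c\in[0,\infty)^k$ has $c([k])\le h$ and $d(S)\le\Ceil{c(S)}$ for all $S$. Then
\begin{align*}
\Lambda(d)&\ge\max\{\kappa(d),\,q^{h-1}\},\\
\Lambda(d)&\le\min\{\kappa(d)\,q^{h-1},\ \kappa(d)+q^h\}.
\end{align*}
The hypothesis holds for every $d_\rho$ and for the demand of Lemma~\ref{lem:demand}(b).
\end{lemma}

\begin{proof}
The lower bound is immediate from the constraints. Let $z^0$ attain $\kappa(d)$. Then $q^{h-1}z^0$ is feasible for $\Lambda(d)$. So is $z=z^0+\frac{q^h-1}{h}\,c$, because for $d(S)\ge1$ the convexity of $\lambda\mapsto q^\lambda$ on $[0,h]$ gives
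\[
q^{d(S)-1}\le q^{c(S)}\le1+\frac{q^h-1}{h}\,c(S)\le z(S).
\]
Its total weight is at most $\kappa(d)+q^h$.

For $d_\rho$ take $c_i=\rho H(X_i\mid X_1,\dots,X_{i-1},Y_v)$. The chain rule gives $c([k])=\rho H_v([k])\le h$. It also gives $\rho H_v(S)\le c(S)$, since conditioning does not increase entropy. In Lemma~\ref{lem:demand}(b) the vector $c$ is given.
\end{proof}

For example, let $(X_1,\dots,X_k)$ be a uniform codeword of a Reed--Solomon code of even length $k$ and dimension $k/2$, with no side information. Then $H_v(S)>0$ exactly when $|S|>k/2$, so $\kappa=k/(k/2+1)<2$. If the entropy fits into one packet, then $\log_q\Lambda<1$ for every $k$. Theorem~\ref{thm:old} pays $\log k$ here. Discarding the sources with $c_i=0$ would not help it, since every admissible $c$ has at least $k/2$ nonzero entries.

\section{Characterizing Capacities in Adaptive Network Models}\label{sec:adaptive}

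The proof of Theorem~\ref{thm:oblivious} used obliviousness twice. The matrix $A$ was independent of the binning, and the schedule was independent of the misses. Lemma~\ref{lem:binning}(b) removes the need for the first property. To dispense with the second, we show that over a larger field the ranks keep up with the capacities of whichever schedule occurs.

\begin{definition}
For a schedule and $S\subseteq[k]$, the \emph{capacity} $\capa_t(S)$ is the least number of transmissions whose deletion keeps fault-free flooding from $\bigcup_{i\in S}V_i$ from reaching $v$ within $t$ rounds. It is $\infty$ if $v$ lies in this union.
\end{definition}

Equivalently, $\capa_t(S)$ is the largest number of time-respecting paths from these nodes to $v$, within $t$ rounds, that share no transmission. This is the max-flow min-cut theorem in the time-expanded graph, where each transmission is one arc of capacity $1$ and the arcs for storage and delivery have infinite capacity.

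\begin{lemma}\label{lem:rank}
Let the model be adaptive, let $t\ge1$, and let
\begin{equation}\label{eq:Q}
Q\ge4(kn^2t)^L/\eta .
\end{equation}
Condition on the data. With probability at least $1-\eta$, after every round $\tau\le t$ and for every $S$,
\[
r(S)\ge\min\{L,\capa_\tau(S)\}.
\]
\end{lemma}

\begin{proof}
Let $1\le j\le L$, let $J\subseteq[k]$ have $1\le|J|\le j$, and let $f\in\F_Q^j$. Define $\mu(J,f)\in\F_Q^{kL}$ by placing a copy of $f$ in the first $j$ coordinates of each group in $J$, and zeros elsewhere. For $f\ne0$ we call this a \emph{test vector of level $j$}. It is known from the start to every node of $\bigcup_{i\in J}V_i$. Up to nonzero scalars, which do not affect misses, there are at most $2k^jQ^{j-1}$ test vectors of level $j$.

Fix a test vector. Reveal the binning maps and the private randomness of the model, and then reveal the tapes one at a time in order of rounds. The headers stored by a sender are determined before the tape of its transmission is revealed. By (K1), any $j$ prescribed transmissions all miss the vector with probability at most $Q^{-j}$. Here we count all transmissions, delivered or not. The first $t$ rounds have at most $N=n^2t$ of them. The probability that, for some $j$, some test vector of level $j$ is missed at least $j$ times is therefore at most
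\[
\sum_{j=1}^L2k^jQ^{j-1}\,\frac{N^j}{j!}\,Q^{-j}\le\frac{4(kN)^L}{Q}\le\eta .
\]

Suppose that this does not happen, and let $1\le j\le\min\{L,\capa_\tau(S)\}$. Take $j$ paths that witness this capacity. For each path choose an $i\in S$ such that the path starts in $V_i$, and let $J$ be the set of chosen indices. The vectors $\mu(J,f)$ form a space of dimension $j$ that is supported on the groups of $S$. If $r(S)<j$, this space contains a nonzero $\mu$ that $v$ does not know. The first node of each path knows $\mu$, so by (K2) each path contains a transmission that misses $\mu$. These are $j$ distinct misses, a contradiction.
\end{proof}

Combining Lemma~\ref{lem:rank} with Lemma~\ref{lem:binning}(b) by a union bound gives the following theorem. It says that the cut condition for fixed networks~\cite{Han}, with some slack, remains sufficient when it is evaluated in hindsight. It needs no flooding hypothesis.

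\begin{theorem}\label{thm:hindsight}
Let the model be adaptive, let $Q$ satisfy \eqref{eq:Q}, and let $s>2b$. Condition on a value of the data, and let $d$ be an $(s-2b)$-sufficient demand of height at most $L$. With probability at least $1-2\eta$, node $v$ decodes correctly after every round $\tau\le t$ for which $\capa_\tau(S)\ge d(S)$ holds for all $S$.
\end{theorem}

The flooding hypothesis controls these capacities through an exponential moment.

\begin{lemma}\label{lem:moment}
Let an adaptive model flood in time $T$ with throughput $\alpha$. Conditioned on the data, $\E\big[q^{-\capa_t(\{i\})}\big]\le p_t$ for every $i$.
\end{lemma}

\begin{proof}
If $v\in V_i$, the left side is $0$. Otherwise freeze the maps and the tapes as well, and flood from some $u\in V_i$ in the resulting oblivious model. Given the schedule, all transmissions of a fixed minimum cut are faulty with probability $q^{-\capa_t(\{i\})}$, and in that case $R_u>t$. So the inequality holds for every frozen value, and we average over these values.
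\end{proof}

Our main theorem covers two settings. Both are stated for an integer $h\ge1$, a deadline $t\ge1$ and a slack $\delta\in(0,1]$.
\begin{itemize}
\item[(O)] The model is oblivious, $Q=q$, $L=h+\Ceil{\log_q\eta^{-1}}$, and $s$ is any positive multiple of $\log q$.
\item[(A)] The model is adaptive, $L=h$, $Q$ is the least power of two that satisfies \eqref{eq:Q}, and $s\ge8b/\delta$.
\end{itemize}
In (A) the header has $b=O(kh^2\log(knt)+kh\log\eta^{-1})$ bits for $n\ge2$. If $l/s$ stays bounded and the other parameters are fixed, the condition on $s$ holds for all large $l$.

\begin{theorem}\label{thm:main}
Let the data be memoryless with $l\ge l_0$ as in Lemma~\ref{lem:demand}(a). Put $\rho=(1+\delta)l/s$ and
\[
h=\Ceil{\rho\,H(X_1,\dots,X_k\mid Y_v)}.
\]
Let the model flood in time $T$ with throughput $\alpha$, and assume (O) or (A). Then $v$ errs after $t$ rounds with probability at most
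\[
\Lambda(d_\rho)\,q^{-\alpha(t-T)}+3\eta .
\]
In particular, for $\eps\in(0,1)$ and $\eta=\eps/6$, node $v$ decodes with probability at least $1-\eps$ if $t\ge T+\frac1\alpha\log_q(2\Lambda(d_\rho)/\eps)$. This holds whenever
\[
t\ge T+\tfrac1\alpha\left(\max\{h,\log_q\kappa\}+\log_q\eps^{-1}+2\right).
\]
\end{theorem}

\begin{proof}
Condition on a value of the data, and let $d$ be a $(1-\delta/4)s$-sufficient demand of height at most $h$. We claim that
\begin{equation}\label{eq:cond}
\Pr[v\text{ errs}\mid\text{data}]\le\Lambda(d)\,p_t+2\eta .
\end{equation}
Under (O) this follows from Theorem~\ref{thm:oblivious}. Under (A) we have $s-2b\ge(1-\delta/4)s$, so $d$ is $(s-2b)$-sufficient. By Lemma~\ref{lem:moment} we may apply Lemma~\ref{lem:cover} to $r_i=\capa_t(\{i\})$ with $p=p_t$. Capacity is monotone in $S$, so $\capa_t(S)\ge d(S)$ for all $S$, except with probability at most $\Lambda(d)p_t$. Theorem~\ref{thm:hindsight} now gives \eqref{eq:cond}.

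By Lemma~\ref{lem:demand}(a) we can take $d=d_\rho$, except on data of total probability at most $\eta$. This proves the error bound. The last claim follows from Lemma~\ref{lem:value}, which gives $2\Lambda(d_\rho)\le2(\kappa+q^h)\le q^2\max\{\kappa,q^h\}$.
\end{proof}

Lemma~\ref{lem:value} also gives $2\Lambda(d_\rho)\le kq^h$. So the time $T+\frac1\alpha\log_q(2\Lambda(d_\rho)/\eps)$ never exceeds \eqref{eq:old}, even if the logarithms there are taken in base $q$. Together with the converse, we obtain the exact worst-case stopping time.

\begin{corollary}\label{cor:exact}
Let the data be memoryless, $T\ge4$ and $\eps\in(0,1)$. Let $l\to\infty$, and let the ratio of $l$ to the total packet length, header included, tend to $\rho>0$. Assume that no $\rho H_v(S)$ is a positive integer, and put
\[
t^*=T+\tfrac1\alpha\log_q\left(\Lambda(d_\rho)/\eps\right).
\]
Consider models that flood in time $T$ with throughput $\alpha$.

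(a) For every $n$ and every integer $t>t^*$, the scheme with suitable parameters has error below $\eps$ after $t$ rounds, for all large $l$, in every oblivious or adaptive model on $n$ nodes.

(b) For every integer $t$ with $T<t<t^*$, there is an oblivious per-link instance in which every protocol has error above $\eps$ after $t$ rounds, for all large $l$.
\end{corollary}

\begin{proof}
(a) Choose $\eta$ with $\Lambda(d_\rho)p_t+3\eta<\eps$. Choose $\delta$ so that $d_{\rho'}=d_\rho$ for all $\rho'\in[\rho,(1+2\delta)\rho]$. Use (A), with $h$ the height of $d_\rho$. The header length does not depend on $l$, so the payload satisfies $s\to\infty$ and $l/s\to\rho$. For large $l$, Theorem~\ref{thm:main} therefore applies with the demand $d_\rho$.

(b) Here $\min\{1,\Lambda(d_\rho)p_t\}>\eps$. Apply Theorem~\ref{thm:converse} with $\theta$ close to $1$.
\end{proof}

Since \eqref{eq:cond} holds for each value of the data, the demand may depend on that value. This removes the need for independent samples.

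\begin{corollary}\label{cor:oneshot}
Let the data have any distribution on a finite set, and let $K\ge0$ satisfy $\Pr[\log(1/P(x\mid y_v))>K]\le\eta$. Put
\[
h=\Ceil{(1+\delta)\left(K+2k\log(2k/\eta)\right)/s}.
\]
Let the model flood in time $T$ with throughput $\alpha$, and assume (O) or (A). Then $v$ errs after $t$ rounds with probability at most $(k+q^h)\,q^{-\alpha(t-T)}+4\eta$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:demand}(b) with $\sigma=s/(1+\delta)\le(1-\delta/4)s$. With probability at least $1-2\eta$, its demand is $\sigma$-sufficient and has height at most $h$. By Lemma~\ref{lem:value} its covering number is then at most $k+q^h$. Now apply \eqref{eq:cond}.
\end{proof}

Finally, two common assumptions on the network remove $k$ from the stopping time for all memoryless data. Call an oblivious per-link model \emph{reversible} if, for each $t$, reversing both the order of $E_1,\dots,E_t$ and the direction of every edge preserves their joint law. Examples are EXCHANGE gossip on a fixed graph and stationary undirected edge-Markovian graphs. Reversing time to turn broadcasting into gathering is a standard device; see for instance~\cite{EGP}.

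\begin{corollary}
Take the data, $l$ and $h$ as in Theorem~\ref{thm:main}, and use the parameters of (A).

(a) If the model is reversible and floods in time $T$ with throughput $\alpha$, then $v$ errs with probability at most $\eps+3\eta$ after $t\ge T+\frac1\alpha(h-1+\log_q\eps^{-1})$ rounds.

(b) If an adaptive model on $n\ge2$ nodes makes $(V,E_\tau)$ strongly connected in every round, then $v$ errs with probability at most $3\eta$ after $t=n+h-2$ rounds.
\end{corollary}

\begin{proof}
Let $C=\min_i\capa_t(\{i\})$. By Lemma~\ref{lem:demand}(a) and Theorem~\ref{thm:hindsight}, the error is at most $\Pr[C<h]+3\eta$.

(a) Add independent faults of probability $1/q$. By reversibility, the event that some node has no fault-free path to $v$ within $t$ rounds has probability $\Pr[R_v>t]\le p_t$. Given the schedule, this event has probability at least $q^{-C}$, as in Lemma~\ref{lem:moment}. Hence $\Pr[C<h]\le q^{h-1}p_t\le\eps$.

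(b) Deleting at most $h-1$ transmissions leaves at least $n-1$ rounds untouched. Each of these informs a new node until all are informed. So $C\ge h$ on every schedule.
\end{proof}

\end{document}
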